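# Local optimal solutions of smoothing sample average approximations for stochastic second-order-cone complementarity problems: a characterization of the CHKS function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the limits of local optimal solutions in the smoothing sample average approximation method for stochastic second-order-cone complementarity problems with twice continuously differentiable data. The model is expected residual minimization (ERM) with the natural residual. For the Chen–Harker–Kanzow–Smale (CHKS) smoothing function on any symmetric cone, we show that limits of approximate second-order stationary points are M-stationary with probability one. After almost every linear perturbation of the objective, these limits are exactly the local optimal solutions of the ERM model. We then show that, on a second-order cone of dimension at least three, either property determines the CHKS function up to scale. The comparison class consists of all smoothings $\mu G(w/\mu)$ of $|w|$ with $G$ continuously differentiable, $G(w)-|w|$ bounded and $G(w)^2-w^2=o(\|w\|)$. It contains the centred Chen–Mangasarian functions and the centred mollifications. For every other member of this class, local optimal solutions converge to a point that is not even M-stationary, on an open subset of a family of strongly monotone affine problems.

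**MSC:** 90C33; 90C15; 49J52

**Keywords:** Second-order cone; Stochastic complementarity problems; Smoothing function; Local optimal solution; M-stationary point

## 1 Introduction

The second-order cone in $\mathbb R^n$ is
$$\mathcal K^n=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}: \|x_2\|\le x_1\}.$$
Given a product $\mathcal K\subset\mathbb R^n$ of such cones, the stochastic second-order-cone complementarity problem (SSOCCP) asks for $v=(x,y,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^l$ such that
$$x\in\mathcal K,\qquad y\in\mathcal K,\qquad \langle x,y\rangle=0,\qquad F(v,\xi)=0\quad\text{a.s.},\tag{1.1}$$
where $\xi$ is a random vector and $F$ takes values in $\mathbb R^{n+l}$.

Problem (1.1) usually has no solution, so it is replaced by an expected residual minimization (ERM) model, following Chen and Fukushima [1]. ERM models over second-order cones were studied in [2–4]. Luo and Zhang [4] used the natural residual, smoothed it by the CHKS function, and replaced the expectation by a sample average. They proved that limits of global optimal solutions are globally optimal, and that limits of stationary points are weak (Clarke) stationary.

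The model is nonconvex, so a solver typically returns a local optimal solution. For such points, the results of [4] give only Clarke stationarity of the limit, which allows directions of first-order descent. This suggests two questions. *Do local optimal solutions of the smoothed problems converge to local optimal solutions of the ERM model? Does the answer depend on the smoothing function chosen in [4]?*

The closest earlier results concern programs with complementarity constraints. For the orthant, Fukushima and Pang [5] used second-order necessary conditions to obtain B-stationary limits of a smoothing method, under linear independence and asymptotic nondegeneracy assumptions. For symmetric cones, Yan and Fukushima [6] obtained C-stationary limits with the Chen–Mangasarian class of smoothing functions [7, 8]. For second-order cones, the approximation method of Zhu et al. [9] gives C-stationarity under a linear independence condition, and strong stationarity under an additional strict complementarity condition. For semidefinite cones, Hou, Peng and Ding [10] recently obtained M-stationary limits under a regularity condition by keeping the complementarity constraint unsmoothed. We know of no result that distinguishes smoothing functions by the limits of their local optimal solutions.

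We show that the CHKS function gives M-stationary limits for all twice continuously differentiable data, and locally optimal limits after almost every linear perturbation. Our main result is a converse. On $\mathcal K^n$ with $n\ge3$, the CHKS function is, up to scale, the only smoothing function with either property in the class of Definition 2.1. Members of this class need not be convex, spectral or invariant under rotations.

Throughout, $\xi$ takes values in a compact set $\Omega$, and $F$ and its first two derivatives in $v$ are continuous in $(v,\xi)$. We write $\circ$ for the Jordan product and $e$ for its identity. We put $|w|=(w^2)^{1/2}$ and $w_\pm=(|w|\pm w)/2$. Since $w_+$ is the projection of $w$ onto $\mathcal K$, the map $|\cdot|$ is nonexpansive. For $\mathcal K^n$ we have $x\circ y=(\langle x,y\rangle,x_1y_2+y_1x_2)$, and we also use
$$\hat x=(x_1,-x_2),\qquad \det x=\langle x,\hat x\rangle,\qquad x^{-1}=\hat x/\det x .$$

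Section 2 describes the approximation problems. Section 3 proves convergence for the CHKS function, and Sect. 4 proves its uniqueness. An example is given in Sect. 5 and conclusions in Sect. 6.

## 2 The ERM model and its approximation problems

The natural residual is $\phi_0(x,y)=\frac12(x+y-|x-y|)$, and the ERM model of [4] is
$$\min_v\ \theta(v):=f(v)+\|\phi_0(x,y)\|^2,\qquad f(v):=\mathbb E\|F(v,\xi)\|^2.\tag{2.1}$$
For $G:\mathbb R^n\to\mathbb R^n$ and $\mu>0$, put
$$G_\mu(w)=\mu G(w/\mu),\qquad \phi_\mu^G(x,y)=\tfrac12\big(x+y-G_\mu(x-y)\big).$$
The CHKS function is obtained from $G=S_1$, where
$$S_\mu(w)=(w^2+4\mu^2e)^{1/2}.$$
Taking $G=S_\gamma$ only replaces $\mu$ by $\gamma\mu$.

Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$, and let $N_k\to\infty$ and $\mu_k\to0^+$. No relation between $N_k$ and $\mu_k$ is assumed. The approximation problems are
$$\min_v\ \theta_k(v):=f_k(v)+\|\phi^G_{\mu_k}(x,y)\|^2,\qquad f_k(v):=\frac1{N_k}\sum_{i=1}^{N_k}\|F(v,\xi^i)\|^2.\tag{2.2}$$

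The only property of the sampling that we use is the following consequence of the uniform law of large numbers [11, Chap. 7].

**Lemma 2.1** *With probability one (w.p.1), $f_k\to f$ in $C^2_{\rm loc}$. That is, the functions and their first two derivatives converge uniformly on compact sets.*

We often use the coordinates $u=-(x+y)/2$ and $w=x-y$, in which
$$\|\phi^G_\mu\|^2=\|u\|^2+\langle u,G_\mu(w)\rangle+\tfrac14\|G_\mu(w)\|^2,\qquad
\|\phi_0\|^2=\|u\|^2+\langle u,|w|\rangle+\tfrac14\|w\|^2.\tag{2.3}$$

**Definition 2.1** Let $\mathcal K=\mathcal K^n$. A continuously differentiable map $G:\mathbb R^n\to\mathbb R^n$ is *admissible* if

(A1) $R(w):=G(w)-|w|$ is bounded;

(A2) $G(w)^2-w^2=o(\|w\|)$ as $\|w\|\to\infty$.

Condition (A1) is the usual estimate $\|\phi_\mu^G-\phi_0\|\le\nu\mu$. Since $G^2-w^2=2|w|\circ R+R^2$, under (A1) condition (A2) is equivalent to
$$|w|\circ R(w)=o(\|w\|).\tag{2.4}$$

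**Lemma 2.2** *The following maps are admissible.*

(a) *$G(w)=g(\lambda_1)c_1+g(\lambda_2)c_2$, where $w=\lambda_1c_1+\lambda_2c_2$ is the spectral decomposition, $g\in C^1(\mathbb R)$, and $g(t)-|t|\to0$ as $|t|\to\infty$.*

(b) *$G(w)=\mathbb E|w-Z|$, where $Z$ is an integrable random vector in $\mathbb R^n$ with a density and mean zero.*

*Proof* (a) The map is continuously differentiable by [8, 12], and (A1) is clear. The spectral values of $G(w)^2-w^2$ are $(g(\lambda_i)-|\lambda_i|)(g(\lambda_i)+|\lambda_i|)$, which gives (A2).

(b) The convolution of a Lipschitz map with such a density is continuously differentiable, and $\|R\|\le\mathbb E\|Z\|$. For $\Delta=|w-Z|-|w|$, squaring gives
$$|w|\circ\Delta+w\circ Z=\tfrac12(Z^2-\Delta^2).$$
Since $\|\Delta\|\le\|Z\|$, this vector has norm at most $C\min\{\|w\|\|Z\|,\|Z\|^2\}$. Its expectation is $|w|\circ R(w)$, so dominated convergence gives (2.4). □

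Class (a) contains every Chen–Mangasarian function generated by a density with mean zero, including the CHKS, neural network and uniform smoothing functions. Class (b) contains Gaussian smoothing.

**Definition 2.2** ([13]) A vector $p$ is a *regular subgradient* of a locally Lipschitz function $\theta$ at $v$ if $\theta(v')\ge\theta(v)+\langle p,v'-v\rangle+o(\|v'-v\|)$. A point $\bar v$ is *M-stationary* if there are points $v^j\to\bar v$ with regular subgradients $p^j\to0$.

Every local optimal solution is M-stationary, and every M-stationary point is weak stationary in the sense of [4].

## 3 Convergence of local optimal solutions

In this section $G=S_1$. The cone $\mathcal K$ may be the cone of squares of any Euclidean Jordan algebra $V=\mathbb R^n$, with $\langle a\circ b,c\rangle=\langle b,a\circ c\rangle$. This includes products of second-order cones and semidefinite cones. Write $L(a)h=a\circ h$ and $P(a)=2L(a)^2-L(a^2)$. We use the following facts from [14].

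* A spectral decomposition $w=\sum\lambda_ic_i$ gives an orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$. On $V_{ij}$, the operators $L(w)$ and $P(w)$ multiply by $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$.
* The cone $\mathcal K$ is self-dual. For invertible $a$ and $h$, we have $P(a)\mathcal K=\mathcal K$ and $(P(a)h)^{-1}=P(a^{-1})h^{-1}$.
* For an idempotent $c$, the space $V$ is the sum of the eigenspaces $V_1,V_{1/2},V_0$ of $L(c)$. Both $V_1$ and $V_0$ are subalgebras, and $V_1\circ V_0=\{0\}$. The cone of squares of $V_1$ is $\mathcal K\cap V_1$, which is also the orthogonal projection of $\mathcal K$ onto $V_1$.
* Each map $\exp[L(a),L(b)]$ is an orthogonal automorphism of $V$.

Differentiating $S_\mu(w)^2=w^2+4\mu^2e$ shows that $DS_\mu(w)$ acts on $V_{ij}$ as multiplication by
$$\frac{\lambda_i+\lambda_j}{(\lambda_i^2+4\mu^2)^{1/2}+(\lambda_j^2+4\mu^2)^{1/2}}.\tag{3.1}$$
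Thus it is self-adjoint and has norm at most one. By (2.3),
$$\theta_k=\psi_k+\langle u,S_{\mu_k}(w)\rangle,\qquad \theta=\psi+\langle u,|w|\rangle,\tag{3.2}$$
where $\psi=f+\|u\|^2+\frac14\|w\|^2$, and $\psi_k\to\psi$ in $C^2_{\rm loc}$ whenever $f_k\to f$ in $C^2_{\rm loc}$.

The next identity rests on the classical convexity of the inverse on $\operatorname{int}\mathcal K$.

**Lemma 3.1** *Let $p$ and $B$ be the gradient and Hessian of $\langle u,S_\mu(\cdot)\rangle$ at $w$. Put $a=\frac12(S_\mu(w)+w)$ and $b=\frac12(S_\mu(w)-w)$. For $h\in V$ and $H=P(a^{1/2})h+P(b^{1/2})h$, we have*
$$\langle H,BH\rangle=2\langle u-p,P(a^{1/2})h^2\rangle=2\langle u+p,P(b^{1/2})h^2\rangle.\tag{3.3}$$
*In particular, $B$ is positive semidefinite if and only if $u-p\in\mathcal K$ and $u+p\in\mathcal K$.*

*Proof* We have $a\in\operatorname{int}\mathcal K$ and $b=\mu^2a^{-1}$. For small $t$, put
$$a(t)=P(a^{1/2})(e+th),\qquad b(t)=\mu^2a(t)^{-1}=P(b^{1/2})(e-th+t^2h^2)+O(t^3).$$
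The curve $w(t)=a(t)-b(t)$ satisfies $w(0)=w$, $w'(0)=H$ and $S_\mu(w(t))=a(t)+b(t)$. Hence
$$\langle u,S_\mu(w(t))\rangle-\langle p,w(t)\rangle=\langle u-p,a(t)\rangle+\langle u+p,b(t)\rangle .$$
The left side is a constant plus $\frac12t^2\langle H,BH\rangle+O(t^3)$. Comparing first-order terms for all $h$ gives $P(a^{1/2})(u-p)=P(b^{1/2})(u+p)$. Comparing second-order terms then gives (3.3). The last assertion follows from self-duality, since $h\mapsto H$ is bijective. □

**Theorem 3.1** *The following holds w.p.1. If $v^k\to\bar v$ and*
$$\nabla\theta_k(v^k)\to0,\qquad \liminf_{k\to\infty}\ \mu_k\,\lambda_{\min}\big(\nabla^2\theta_k(v^k)\big)\ge0,$$
*then $\bar v$ is an M-stationary point of (2.1). In particular, every accumulation point of local optimal solutions of (2.2) is M-stationary.*

*Proof* Let $p^k$ and $B_k$ be the gradient and Hessian of $\langle u^k,S_{\mu_k}(\cdot)\rangle$ at $w^k$. By (3.2), $p^k\to\bar p$, where
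$$\nabla_{(u,w,z)}\psi(\bar v)+(|\bar w|,\bar p,0)=0.$$
Also $\lambda_{\min}(B_k)\ge-o(1/\mu_k)$. It suffices to find $(\tilde u^k,\tilde w^k,\tilde p^k)\to(\bar u,\bar w,\bar p)$ such that $(|\tilde w^k|,\tilde p^k)$ is a regular subgradient of $(u,w)\mapsto\langle u,|w|\rangle$ at $(\tilde u^k,\tilde w^k)$.

Write $w^k=\sum\lambda_i^kc_i^k$. After passing to a subsequence, there is an index set $I$ such that $\lambda_i^k/\mu_k$ is bounded for $i\in I$ and $|\lambda_i^k|/\mu_k\to\infty$ for $i\notin I$. Let $V^k$ be the sum of the Peirce spaces $V_{ij}$ of $w^k$ with $i,j\in I$.

Let $a^k,b^k$ be as in Lemma 3.1. Their spectral values with indices in $I$ lie in $[\mu_k/C,C\mu_k]$, with $C$ independent of $k$. Thus every unit vector $d\in\mathcal K\cap V^k$ equals $P((a^k)^{1/2})h^2$ for some $h\in V^k$ with $\|h\|^2=\langle e,h^2\rangle=O(1/\mu_k)$. The corresponding $H$ satisfies $\|H\|^2=O(\mu_k)$. By (3.3), $\langle u^k-p^k,d\rangle\ge-o(1)$, uniformly in $d$. The same argument with $b^k$ applies to $u^k+p^k$. Hence, for suitable $\delta_k\to0$, the vectors $\tilde u^k=u^k+\delta_ke$ satisfy
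$$\langle\tilde u^k\pm p^k,d\rangle\ge0\qquad\text{for all }d\in\mathcal K\cap V^k.\tag{3.4}$$

Put $\tilde\lambda_i^k=0$ for $i\in I$ and $\tilde\lambda_i^k=\lambda_i^k$ otherwise, and let $\tilde w^k=\sum\tilde\lambda_i^kc_i^k$. Define $\tilde p^k$ by its Peirce components:
$$\tilde p^k_{ij}=p^k_{ij}\quad(i,j\in I),\qquad
\tilde p^k_{ij}=\frac{\tilde\lambda^k_i+\tilde\lambda^k_j}{|\tilde\lambda^k_i|+|\tilde\lambda^k_j|}\,\tilde u^k_{ij}\quad\text{otherwise}.$$
The numerator and denominator differ from those in (3.1) by $O(\mu_k)$, and the denominator divided by $\mu_k$ tends to infinity. Therefore $\tilde p^k-p^k\to0$. Clearly $\tilde w^k\to\bar w$.

Fix $k$ and omit it from the vectors. For $H\in V$, let $\Delta=|\tilde w+H|-|\tilde w|$. Then $\|\Delta\|\le\|H\|$, and squaring gives $|\tilde w|\circ\Delta=\tilde w\circ H+O(\|H\|^2)$. So, unless both $i$ and $j$ belong to $I$,
$$\langle\tilde u_{ij},\Delta_{ij}\rangle=\langle\tilde p_{ij},H_{ij}\rangle+O(\|H\|^2).$$
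Let $\Pi$ be the orthogonal projection onto $V^k$. Since $\Pi\tilde w=\Pi|\tilde w|=0$, we have $\Pi(\Delta\pm H)=2\Pi(\tilde w+H)_\pm\in\mathcal K\cap V^k$. By (3.4),
$$\langle\tilde u,\Pi\Delta\rangle-\langle\tilde p,\Pi H\rangle
=\tfrac12\langle\tilde u-p,\Pi(\Delta+H)\rangle+\tfrac12\langle\tilde u+p,\Pi(\Delta-H)\rangle\ge0 .$$
Adding the components gives $\langle\tilde u,\Delta\rangle\ge\langle\tilde p,H\rangle-O(\|H\|^2)$. An increment $U$ of $\tilde u$ contributes the further term $\langle U,|\tilde w|\rangle+O(\|U\|\|H\|)$. This is the required subgradient inequality. □

We next pass from M-stationarity to local optimality. The use of Sard's theorem and semialgebraic dimension for this purpose follows [15, 16].

**Theorem 3.2** *For every $C^2$ function $f$ there is a Lebesgue null set $\mathcal Z\subset\mathbb R^{2n+l}$ with the following property. Let $q\notin\mathcal Z$, replace $f$ by $f+\langle q,\cdot\rangle$ in (2.1), and let the $f_k$ in (2.2) be any $C^2$ functions converging to $f+\langle q,\cdot\rangle$ in $C^2_{\rm loc}$. Then the following are equivalent:*

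(a) *$\bar v$ is a limit of local optimal solutions of (2.2);*

(b) *along a subsequence, there are $v^k\to\bar v$ with $\nabla\theta_k(v^k)\to0$ and $\liminf\lambda_{\min}(\nabla^2\theta_k(v^k))\ge0$;*

(c) *$\bar v$ is a local optimal solution of (2.1);*

(d) *$\bar v$ is a strict local optimal solution of (2.1).*

*By Lemma 2.1, this applies w.p.1 to the perturbed sample averages.*

*Proof* *Step 1: coordinates.* Fix a point $(u^0,w^0,z^0)$. Let $c$ be the sum of the spectral idempotents of $w^0$ with spectral value zero. Let $V_1,V_{1/2},V_0$ be the eigenspaces of $L(c)$, let $\Pi$ project onto $V_1$, and put $\mathcal K_1=\mathcal K\cap V_1$. With $T(\eta)=\exp[L(\eta),L(c)]$, define $v=\Phi(s,\omega)$ by
$$u=T(\eta)\tilde u,\qquad w=T(\eta)(\zeta+\omega),$$
where $s=(\tilde u,\eta,\zeta,z)\in V\times V_{1/2}\times V_0\times\mathbb R^l$ and $\omega\in V_1$.

At $(\eta,\zeta,\omega)=(0,w^0,0)$, the differential of $w$ is $-\frac12w^0\circ d\eta+d\zeta+d\omega$. Since $L(w^0)$ is invertible on $V_{1/2}$, the map $\Phi$ is a local diffeomorphism. Shrink its domain so that $\zeta$ is invertible in $V_0$. A point in its range then has $\omega=0$ exactly when $w$ and $w^0$ have the same rank. By the Lindelöf property, applied to each rank, there are countably many such charts so that every point has the form $\Phi(s,0)$ in one of them.

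Let $\tilde S_\mu(\omega)=(\omega^2+4\mu^2c)^{1/2}$ be the CHKS map of $V_1$. For the perturbed problem, (3.2) becomes
$$\theta_k(\Phi)=\chi_k+\langle\Pi\tilde u,\tilde S_{\mu_k}(\omega)\rangle,\qquad
\theta(\Phi)=\chi^q+\langle\Pi\tilde u,|\omega|\rangle.\tag{3.5}$$
Here $\chi^q=\chi^0+\langle q,\Phi\rangle$ and $\chi^0=\psi(\Phi)+\langle\tilde u,|\zeta|\rangle$, with $\psi$ formed from the unperturbed $f$. The map $(\zeta^2+4\mu^2(e-c))^{1/2}$ is smooth in $(\zeta,\mu)$, including at $\mu=0$. Hence $\chi_k\to\chi^q$ in $C^2_{\rm loc}$.

*Step 2: the null set.* Let $\Sigma$ consist of the pairs $(u',p)\in V_1\times V_1$ for which either

* $u'+p$ or $u'-p$ is on the boundary of $\mathcal K_1$ in $V_1$, or
* $p=\lim D\tilde S_1(\omega^j)u'$ for some sequence with $\|\omega^j\|\to\infty$.

If $V_1=\{0\}$, then $\Sigma$ is empty. The pairs of the first kind form a null set. Those of the second kind lie in a projection of $\overline Y\setminus Y$, where
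$$Y=\Big\{\Big(u',\ \frac{\omega}{\sqrt{1+\|\omega\|^2}},\ D\tilde S_1(\omega)u'\Big):u',\omega\in V_1\Big\}.$$
This set is semialgebraic of dimension $2\dim V_1$, and $\dim(\overline Y\setminus Y)<\dim Y$ for nonempty semialgebraic sets [17, Sect. 2.8]. Thus $\Sigma$ is null.

The equation
$$\nabla\chi^q(s,0)=(0,-p)\tag{3.6}$$
has a unique solution $q=\Psi(s,p)$, and $\Psi$ is a $C^1$ map between spaces of equal dimension. Differentiating (3.6) gives
$$D\Phi(s,0)^{T}D\Psi(s,p)=-\begin{pmatrix}\nabla^2_{ss}\chi^q&0\\ \nabla^2_{\omega s}\chi^q&\mathrm{Id}\end{pmatrix}.$$
Let $\mathcal Z$ be the union, over the charts, of the critical values of $\Psi$ and the images under $\Psi$ of $\{(s,p):(\Pi\tilde u,p)\in\Sigma\}$. It is null by Sard's theorem and because $\Psi$ maps null sets to null sets. For $q\notin\mathcal Z$, equation (3.6) implies that $\nabla^2_{ss}\chi^q(s,0)$ is nonsingular and $(\Pi\tilde u,p)\notin\Sigma$.

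*Step 3: the equivalences.* Write $\bar v=\Phi(\bar s,0)$. Let $u'$ be the value of $\Pi\tilde u$ at $\bar s$, and put $p=-\nabla_\omega\chi^q(\bar s,0)$. We claim that each of (b) and (c) implies
$$\nabla_s\chi^q(\bar s,0)=0,\qquad \nabla^2_{ss}\chi^q(\bar s,0)\succeq0,\qquad u'\pm p\in\mathcal K_1.\tag{3.7}$$

Under (c), restrict (3.5) first to $\omega=0$, and then to $s=\bar s$ and $\omega\in\pm\mathcal K_1$.

Under (b), write $v^k=\Phi(s^k,\omega^k)$. Since the gradients tend to zero, both conditions in (b) are preserved by the change of coordinates. The last term of $\theta_k(\Phi)$ is linear in $s$, with coefficient tending to zero. This gives the first two assertions of (3.7), so (3.6) holds. The gradient in $\omega$, together with $\|D\tilde S_1\|\le1$, gives
$$D\tilde S_1(\omega^k/\mu_k)u'\to p .$$
Since $(u',p)\notin\Sigma$, the sequence $\omega^k/\mu_k$ is bounded. Let $\omega^*$ be an accumulation point. Multiplying the Hessians in $\omega$ by $\mu_k$ and passing to the limit shows that $\langle u',\tilde S_1(\cdot)\rangle$ has a positive semidefinite Hessian at $\omega^*$. Its gradient there is $p$, so Lemma 3.1 completes the proof of (3.7).

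Since $q\notin\mathcal Z$, the Hessian in (3.7) is positive definite and $u'\pm p$ are interior points of $\mathcal K_1$. Near $(\bar s,0)$ we obtain, for some $\delta>0$,
$$\begin{aligned}\theta(\Phi(s,\omega))-\theta(\bar v)&=\chi^q(s,0)-\chi^q(\bar s,0)+\langle u'-p,\omega_+\rangle+\langle u'+p,\omega_-\rangle+o(\|\omega\|)\\&\ge\delta(\|s-\bar s\|^2+\|\omega\|).\end{aligned}$$
So each of (b) and (c) implies (d).

If (d) holds, minimize $\theta_k$ over a closed ball centred at $\bar v$ on which $\bar v$ is the only minimizer of $\theta$. By uniform convergence, these minimizers tend to $\bar v$, which gives (a). Finally, (a) implies (b), and (d) implies (c). □

## 4 Uniqueness of the smoothing function

In this section $\mathcal K=\mathcal K^n$ with $n\ge3$, $l=0$, and $G$ is admissible. Put
$$a(w)=\tfrac12(G(w)+w),\qquad b(w)=\tfrac12(G(w)-w),\qquad \ell_{\alpha,\beta}(w)=\langle\alpha,a(w)\rangle+\langle\beta,b(w)\rangle.$$
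The functions $\ell_{\alpha,\beta}$ describe problem (2.2) at distance $O(\mu_k)$ from the set $\{x=y\}$. Their unsmoothed counterpart is
$$\ell^0_{\alpha,\beta}(w)=\langle\alpha,w_+\rangle+\langle\beta,w_-\rangle.$$
It has a local minimum at $0$ exactly when $(\alpha,\beta)\in\mathcal K\times\mathcal K$. By (A1), $\ell_{\alpha,\beta}-\ell^0_{\alpha,\beta}$ is bounded.

**Definition 4.1** A pair $(\alpha,\beta)$ has a *trap* if there is a nonempty bounded open set $U\subset\mathbb R^n$ such that $\min_{\overline U}\ell_{\alpha,\beta}<\min_{\partial U}\ell_{\alpha,\beta}$.

The pairs having a trap form an open set. The proof of the next theorem studies the sets where linear functionals attain their minimum on the manifold $\{(a(w),b(w))\}$. This is in the spirit of Kuiper's use of top-sets for tight immersions [18], although no result of that theory is needed.

**Theorem 4.1** *Let $n\ge3$ and let $G$ be admissible. Every pair having a trap belongs to $\mathcal K\times\mathcal K$ if and only if $G=S_\gamma$ for some $\gamma>0$.*

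*Proof* Let $G=S_\gamma$. A trap contains a local minimizer of $\ell_{\alpha,\beta}=\langle u,S_\gamma(\cdot)\rangle-\langle p,\cdot\rangle$, where $\alpha=u-p$ and $\beta=u+p$. Lemma 3.1 gives $\alpha,\beta\in\mathcal K$.

Conversely, suppose that no pair outside $\mathcal K\times\mathcal K$ has a trap. For $\alpha,\beta\in\partial\mathcal K$ with $\langle\alpha,\beta\rangle>0$, put
$$\sigma(\alpha,\beta)=\inf_w\ell_{\alpha,\beta}(w).$$
This is finite because $\ell^0_{\alpha,\beta}\ge0$.

*Step 1: the infimum is attained on every hyperplane $\{w_1=\tau\}$.*

If $w_1=0$ and $w\ne0$, then $w_+$ and $w_-$ are nonzero and orthogonal. The equality $\ell^0_{\alpha,\beta}(w)=0$ would make them positive multiples of $\hat\alpha$ and $\hat\beta$. This is impossible because $\langle\hat\alpha,\hat\beta\rangle>0$. By homogeneity and Lipschitz continuity of $\ell^0_{\alpha,\beta}$, there are $\delta,C>0$ with
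$$\ell_{\alpha,\beta}(w)\ge\delta\|w_2\|-C(1+|w_1|).\tag{4.1}$$
So $M(\tau)=\min\{\ell_{\alpha,\beta}(w):w_1=\tau\}$ is attained.

Suppose that $M$ is not concave. Then there are $\tau_0<\tau<\tau_1$ and $\varepsilon\in\mathbb R$ such that
$$M(\tau)+\varepsilon\tau<\min\{M(\tau_0)+\varepsilon\tau_0,\ M(\tau_1)+\varepsilon\tau_1\}.$$
We may take $\varepsilon\ne0$. Since $a(w)-b(w)=w$,
$$\ell_{\alpha+\varepsilon e,\,\beta-\varepsilon e}(w)=\ell_{\alpha,\beta}(w)+\varepsilon w_1 .$$
By (4.1), the set $\{\tau_0<w_1<\tau_1,\ \|w_2\|<r\}$ is a trap for this pair when $r$ is large. But $\alpha,\beta\in\partial\mathcal K$, so one of $\alpha+\varepsilon e$ and $\beta-\varepsilon e$ lies outside $\mathcal K$. This is a contradiction.

Thus $M$ is concave and bounded below on $\mathbb R$. It is therefore constant, which proves Step 1.

*Step 2: there is $\gamma\ge0$ such that*
$$\sigma(\alpha,\beta)=\gamma\sqrt{2\langle\alpha,\beta\rangle}.\tag{4.2}$$

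Let $\mathcal D$ be the set of unit vectors in $\partial\mathcal K$. Fix $d,d'\in\mathcal D$ with $\kappa=\langle d,d'\rangle>0$, and fix $s,t>0$. Consider a sequence with $w^j_1\to+\infty$ on which $\ell_{sd,td'}$ is bounded. Write $w^j=r_jd_j+r_j'\hat d_j$ with $d_j\in\mathcal D$ and $r_j\ge r_j'$. Then $r_j\to\infty$, and
$$\ell^0_{sd,td'}(w^j)=s\,r_j\langle d,d_j\rangle+s\,(r_j')_+\langle d,\hat d_j\rangle+t\,(r_j')_-\langle d',\hat d_j\rangle$$
is a bounded sum of nonnegative terms. The first term forces $d_j\to\hat d$. The other two then force $r_j'$ to be bounded.

It follows that $|w^j|/\|w^j\|\to\hat d$. By (A1) and (2.4), $\hat d\circ R(w^j)\to0$. The kernel of $L(\hat d)$ is $\mathbb Rd$, so the distance from
$$b(w^j)=(r_j')_-\hat d_j+\tfrac12R(w^j)$$
to $\mathbb Rd$ tends to zero. Taking $d'=d$ in this argument shows that the same conclusion holds if instead $\ell_{sd,\kappa td}(w^j)$ is bounded. In either case,
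$$\ell_{sd,td'}(w^j)-\ell_{sd,\kappa td}(w^j)=t\langle d'-\kappa d,\,b(w^j)\rangle\to0 .$$

By Step 1, each of these two functions has a global minimizer with $w_1=j$ for every $j$. Applying the last relation to both sequences of minimizers shows that the two infima are equal. Replacing $G(w)$ by $G(-w)$ preserves our assumptions and exchanges the roles of $\alpha$ and $\beta$. We conclude that
$$\sigma(sd,\kappa td)=\sigma(sd,td')=\sigma(\kappa sd',td').\tag{4.3}$$

By homogeneity, write $\sigma(sd,td)=\sqrt{2st}\,\rho_d(s/t)$. Then (4.3) says that $\rho_d(r)=\rho_{d'}(\kappa^2r)$ for all $r>0$. Exchanging $d$ and $d'$ gives $\rho_d(r)=\rho_d(\kappa^4r)$. Since $n\ge3$, every $\kappa\in(0,1]$ occurs for each $d$. Hence $\rho_d$ is constant. The constants agree whenever $\langle d,d'\rangle>0$, and $\mathcal D$ is connected, so they all equal one number $\gamma$. Now (4.3) gives (4.2). Finally, $\sigma(sd,td)$ is an infimum of linear functions of $(s,t)$. It is therefore concave, which forces $\gamma\ge0$.

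*Step 3: $\gamma>0$, and $a(w),b(w)\in\operatorname{int}\mathcal K$ for all $w$.*

By (4.2),
$$s\langle d,a(w)\rangle+t\langle d,b(w)\rangle\ge\gamma\sqrt{2st}\qquad(d\in\mathcal D,\ s,t>0).$$
Thus $a(w)$ and $b(w)$ belong to $\mathcal K$, and to its interior if $\gamma>0$.

Suppose that $\gamma=0$, and let $d\in\mathcal D$. By Step 1, some $w$ with $w_1=0$ satisfies $\langle d,a(w)\rangle=\langle d,b(w)\rangle=0$. Then $w=a(w)-b(w)\in\mathbb R\hat d$, so $w=0$. Since $d$ was arbitrary, $a(0)=b(0)=0$. Both maps are differentiable and take values in the pointed cone $\mathcal K$, so $Da(0)=Db(0)=0$. This contradicts $a(w)-b(w)=w$.

*Step 4: $G=S_\gamma$.*

The set
$$\mathcal P=\{(\alpha,\beta)\in\partial\mathcal K\times\partial\mathcal K:2\langle\alpha,\beta\rangle=1\}$$
is a manifold of dimension $2n-3$. Fix $\tau$ and $(\alpha,\beta)\in\mathcal P$. Let $w$ be a minimizer of $\ell_{\alpha,\beta}$ with $w_1=\tau$, and write $a=a(w)$ and $b=b(w)$. By (4.2), the function
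$$(\alpha',\beta')\mapsto\langle\alpha',a\rangle+\langle\beta',b\rangle-\gamma\sqrt{2\langle\alpha',\beta'\rangle}$$
has a local minimum on $\partial\mathcal K\times\partial\mathcal K$ at $(\alpha,\beta)$. The normal line to $\partial\mathcal K$ at $\alpha$ is $\mathbb R\hat\alpha$. Hence there are $s,t\in\mathbb R$ such that
$$a=\gamma\beta+s\hat\alpha,\qquad b=\gamma\alpha+t\hat\beta.\tag{4.4}$$
These equations give $\det a=\gamma s$, so $s>0$. They also give
$$\langle b,\beta\rangle=\gamma/2,\qquad \Delta(w):=b-\gamma^2a^{-1}=(t-\gamma^2/s)\hat\beta .$$

If $\Delta(w)\neq0$, then $\langle b,\hat\Delta\rangle\ne0$, and the pair can be recovered from $w$:
$$\beta=\frac{\gamma\hat\Delta}{2\langle b,\hat\Delta\rangle},\qquad \alpha=\frac{\gamma(\hat a-\gamma\hat\beta)}{\det a}.$$
These formulas define a $C^1$ map on an open subset of the hyperplane $\{w_1=\tau\}$. Since $n-1<2n-3$, its image has zero $(2n-3)$-dimensional Hausdorff measure. Therefore $\Delta(w)=0$ for a dense set of pairs in $\mathcal P$.

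For these pairs,
$$G(a-\gamma^2a^{-1})=a+\gamma^2a^{-1},\qquad a=\gamma\beta+s\hat\alpha,\tag{4.5}$$
where $s>0$ is determined by
$$\gamma(\beta_1-\alpha_1)+s\alpha_1-\gamma^2\beta_1/s=\tau .$$
The left side increases strictly from $-\infty$ to $+\infty$ as $s$ runs through $(0,\infty)$, so $s$ depends continuously on $(\alpha,\beta)$. Thus (4.5) extends to all of $\mathcal P$. As $\tau$ varies, it holds for all $s>0$.

Every $a\in\operatorname{int}\mathcal K$ has this form. Indeed, choose $\alpha\in\partial\mathcal K$ with $\langle a,\alpha\rangle=\gamma/2$, and put $s=(\det a)/\gamma$ and $\beta=(a-s\hat\alpha)/\gamma$. Then $\det\beta=0$ and $2\langle\alpha,\beta\rangle=1$, so $(\alpha,\beta)\in\mathcal P$. Taking $a=\frac12(S_\gamma(w)+w)$ in (4.5) gives $G(w)=S_\gamma(w)$ for every $w$. □

**Remark 4.1** There is no such uniqueness for $n=1$. Let $g$ be convex and as in Lemma 2.2(a), so that $|g'|\le1$. If $|p|>u$, then $ug(t)-pt$ is concave or monotone, and so has no trap. The differences between the usual smoothing functions in Theorem 4.1 therefore cannot be seen in the scalar case.

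To return to the ERM model, we need a test for M-stationarity. Define the polynomial
$$\Lambda(\alpha,\beta)=\det\alpha\,\det\beta\,\big(\det\alpha\det\beta-\langle\alpha,\beta\rangle^2\big).$$
It is not identically zero, as $\alpha=e$ and $\beta=(2,1,0,\dots,0)$ show.

**Lemma 4.1** *Suppose that $x^*=y^*=-(\alpha+\beta)/2$ and $\nabla f(x^*,y^*)=(\alpha,\beta)$. If $(x^*,y^*)$ is M-stationary for (2.1), then $(\alpha,\beta)\in\mathcal K\times\mathcal K$ or $\Lambda(\alpha,\beta)=0$.*

*Proof* At this point, $u=(\alpha+\beta)/2$, $w=0$ and $\nabla_wf=(\alpha-\beta)/2$. Take the sequence in Definition 2.2, hold $u$ fixed at each of its points, and use (2.3). We obtain $(\alpha^j,\beta^j)\to(\alpha,\beta)$ such that $0$ is a regular subgradient of $\ell^0_{\alpha^j,\beta^j}$ at some $w^j$. The conclusion is a closed condition, so it suffices to prove it for each $j$. We omit the index.

If $w=0$, then $\alpha,\beta\in\mathcal K$. If $w\in\mathcal K\setminus\{0\}$, variations within $\mathcal K$ give $\alpha\in\mathcal K$ and $\langle\alpha,w\rangle=0$, so $\det\alpha=0$. Likewise, $w\in-\mathcal K\setminus\{0\}$ gives $\det\beta=0$.

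Otherwise $w=rd-r'\hat d$ with $r,r'>0$ and $d\in\mathcal D$, and $\ell^0_{\alpha,\beta}(w)=\langle r\alpha+r'\hat\beta,d\rangle$. Stationarity in $(r,r',d)$ gives
$$\langle\alpha,d\rangle=\langle\hat\beta,d\rangle=0,\qquad r\alpha+r'\hat\beta\in\mathbb R\hat d.$$
Taking inner products with $\hat\alpha$ and $\beta$ yields
$$r\det\alpha+r'\langle\alpha,\beta\rangle=0,\qquad r\langle\alpha,\beta\rangle+r'\det\beta=0.$$
Hence $\det\alpha\det\beta=\langle\alpha,\beta\rangle^2$. □

We can now state the main result.

**Theorem 4.2** *Let $\mathcal K=\mathcal K^n$ with $n\ge3$, and let $G$ be admissible. Consider the problems*
$$F(v,\xi)=A(\xi)(v-v^\circ),\qquad v^\circ\in\mathbb R^{2n},$$
*where $A:\Omega\to\mathbb R^{n\times2n}$ is continuous and $Q=\mathbb E[A(\xi)^TA(\xi)]$ is positive definite. The following hold w.p.1.*

(a) *Suppose that $G=S_\gamma$ for some $\gamma>0$. For every $v^\circ$, all accumulation points of local optimal solutions of (2.2) are M-stationary for (2.1). For almost every $v^\circ$, they are exactly the local optimal solutions of (2.1).*

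(b) *For any other $G$, there is a nonempty open set of $v^\circ$, independent of the samples and of $\{\mu_k\}$, for which (2.2) has local optimal solutions $v^k$, for all large $k$, converging to a point that is not M-stationary for (2.1).*

*Proof* The sample averages of $A^TA$ converge to $Q$ w.p.1. On this event, $f_k\to f$ in $C^2_{\rm loc}$ for all $v^\circ$. Up to a constant, $f(v)=\langle v,Qv\rangle+\langle q,v\rangle$ with $q=-2Qv^\circ$. So (a) follows from Theorems 3.1 and 3.2.

For (b), let $\mathcal O$ be the set of pairs $(\alpha,\beta)\notin\mathcal K\times\mathcal K$ that have a trap and satisfy $\Lambda(\alpha,\beta)\ne0$. It is open. It is nonempty by Theorem 4.1, since $\Lambda$ does not vanish on any nonempty open set. For $(\alpha,\beta)\in\mathcal O$, put
$$v^\circ=-\frac12\left[\begin{pmatrix}I_n&I_n\\ I_n&I_n\end{pmatrix}+Q^{-1}\right]\begin{pmatrix}\alpha\\ \beta\end{pmatrix}.\tag{4.6}$$
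The matrix in brackets is positive definite, so these $v^\circ$ form a nonempty open set. The point $v^*$ with $x^*=y^*=-(\alpha+\beta)/2$ satisfies $\nabla f(v^*)=2Q(v^*-v^\circ)=(\alpha,\beta)$. By Lemma 4.1, it is not M-stationary.

Use the coordinates $(u,w)$ and put $w=\mu_k\omega$. By (2.3),
$$\theta_k(u,\mu_k\omega)=f_k(u,0)+\|u\|^2+\mu_kr_k(u,\omega),$$
where, uniformly on compact sets,
$$r_k(u,\omega)\to r(u,\omega):=\langle\nabla_wf(u,0),\omega\rangle+\langle u,G(\omega)\rangle .$$
At $u^*=(\alpha+\beta)/2$ we have $\nabla_uf(u^*,0)=-2u^*$ and $r(u^*,\cdot)=\ell_{\alpha,\beta}$. In particular, $u^*$ is the unique minimizer of the strongly convex function $f(u,0)+\|u\|^2$.

Let $U$ be a trap for $(\alpha,\beta)$. Let $(u^k,\omega^k)$ minimize $\theta_k(u,\mu_k\omega)$ over $\{\|u-u^*\|\le1\}\times\overline U$. Uniform convergence gives $u^k\to u^*$. The point $\omega^k$ minimizes $r_k(u^k,\cdot)$ on $\overline U$, and these functions converge uniformly to $\ell_{\alpha,\beta}$. By the definition of a trap, $\omega^k\in U$ for large $k$. Thus $(u^k,\mu_k\omega^k)$ is an unconstrained local optimal solution of (2.2), and it converges to $v^*$. □

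## 5 A numerical example

The following example can be checked in exact arithmetic.

**Example 5.1** Let $n=3$, let $\xi$ take the values $1$ and $3$ with equal probability, and let
$$F(x,y,\xi)=\xi(x-x^\circ)-(y-y^\circ),\qquad x^\circ=-(25,20,4),\qquad y^\circ=-(45,36,12).$$
Each realization is a strongly monotone affine complementarity problem, and $Q=\left(\begin{smallmatrix}5I_3&-2I_3\\-2I_3&I_3\end{smallmatrix}\right)$ is positive definite. These data are given by (4.6) with
$$\alpha=(10,8,-8),\qquad \beta=(10,8,8).$$

Take the uniform smoothing function, which is Lemma 2.2(a) with $g(t)=(t^2+1)/2$ for $|t|\le1$ and $g(t)=|t|$ otherwise. Near $\omega^*=(0,0,4/5)$ we have $G(\omega)=(\omega^2+e)/2$, so
$$\ell_{\alpha,\beta}(\omega)=\tfrac12\langle u^*,\omega^2+e\rangle-\langle p^*,\omega\rangle,\qquad u^*=(10,8,0),\quad p^*=(0,0,8).$$
Since $u^*\circ\omega^*=p^*$ and $L(u^*)$ is positive definite, a small ball around $\omega^*$ is a trap. By the proof of Theorem 4.2, w.p.1 problem (2.2) has local optimal solutions converging to $x^*=y^*=(-10,-8,0)$.

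This limit is weak stationary. Indeed, the gradients of $\langle u^*,|\cdot|\rangle$ along the rays through $(0,0,1)$, $e$ and $-e$ are $(0,0,10)$, $u^*$ and $-u^*$. Their convex combination with weights $0.8$, $0.1$ and $0.1$ is $p^*$.

The limit is not M-stationary by Lemma 4.1, because $\det\alpha=\det\beta=-28$ and $\langle\alpha,\beta\rangle=100$. For $d=(5,-3,4)\in\mathcal K^3$, the directional derivative of $\theta$ at the limit along $(d/2,-d/2)$ is $\langle\alpha,d\rangle=-6$. By Theorem 3.1, local optimal solutions obtained with the CHKS function do not accumulate at this point, w.p.1.

## 6 Results and discussion

With twice continuously differentiable data, the CHKS function gives M-stationary limits of local optimal solutions on every symmetric cone. After almost every linear perturbation, it recovers exactly the local optimal solutions of the ERM model. On $\mathcal K^n$ with $n\ge3$, every admissible smoothing function other than a rescaled CHKS function loses both properties on an open set of affine problems, however fast the sample size grows. The choice of smoothing function in [4] therefore matters for local optimal solutions.

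We have proved uniqueness only for a single second-order cone and under (A1) and (A2). The shifts $S_\gamma(w-w^0)+g^0$ also have no traps outside $\mathcal K\times\mathcal K$. We do not know whether they are the only further examples when (A2) is dropped.
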